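\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\title{A Short Proof of Zhao's Bernstein-type Bound on Shannon Entropy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of Zhao's Bernstein-type inequality for the log-likelihood of a sample from a countably infinite alphabet. The original argument expands a power series, maximizes each term and applies Stirling's formula. We replace these steps by one comparison of second derivatives, which needs only $\log u\le u-1$. The constant in the bound drops from $1/(2\sqrt{\pi})$ to $2/e^2$. Separately, we find the best constant in the bound on the moment generating function.
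\end{abstract}

\section{Introduction}

Concentration inequalities turn the limit theorems of information theory into statements about a fixed sample size. The purpose of this note is to simplify the proof of one such inequality, due to Zhao \cite{zhao2021}.

Let $X$ take values in a countable alphabet $\{x_1,x_2,\dots\}$ with probabilities $p_k>0$, and put $P(x_k)=p_k$. With natural logarithms, the Shannon entropy of $X$ is $\E[-\log P(X)]$. Suppose that it is finite, take independent copies $X_1,\dots,X_n$ of $X$, and write
\[
Y_i=\log P(X_i)-\E[\log P(X_i)].
\]
The asymptotic equipartition property \cite{cover} says that the average of the $Y_i$ tends to zero in probability. The main theorem of \cite{zhao2021} gives a rate.\footnote{A journal version is \cite{zhaoPMS}. Our comparisons are with the preprint of June 2021.} If $\sum_k p_k^{1-r}\le C_r<\infty$ for some $0<r<1$, then
\begin{align}
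\E[e^{\lambda Y_i}]&\le \exp\left(\frac{c\,C_r\lambda^2}{r^2(1-|\lambda|/r)}\right), && |\lambda|<r, \label{mgf}\\
\PP\left(\left|\frac1n\sum_{i=1}^n Y_i\right|\ge\epsilon\right)&\le 2\exp\left(-\frac{n\epsilon^2}{4c\,C_r/r^2+2\epsilon/r}\right), && \epsilon>0, \label{tail}
\end{align}
with $c=1/(2\sqrt{\pi})=0.2820\ldots$.

Zhao's proof begins with $\log u\le u-1$ and ends with the standard Chernoff argument \cite[Chapter 2]{blm}. We keep these two steps. The work lies between them, where Zhao expands $p_k^{\lambda}$ in powers of $\lambda$, finds the extremum of $p^r(\log p)^m$ for every $m\ge2$, estimates it by Stirling's formula, and sums a double series after checking absolute convergence. All of this is replaced here by Proposition \ref{prop}.

Several earlier results are close to \eqref{mgf}. Audibert and Catoni \cite[Lemma D.2]{ac} also used Stirling's formula to reach the constant $1/(2\sqrt\pi)$, for a general variable with an exponential moment; their statement gives $C_r^2$ in place of $C_r$. Liu and Watbled \cite[Lemma 2.6]{lw} have a shorter series argument. Pinelis \cite[Lemma 1]{pinelis} avoided series altogether, proving $e^{sx}-1-sx\le s^2(e^{|x|}-1-|x|)$ for $|s|\le1$ by differentiating twice in $x$. Near $\lambda=0$ these last two arguments give only $c=1$, which does not recover Zhao's theorem. We follow Pinelis in proving a pointwise inequality by convexity, but we differentiate in $s$, and this produces a small enough constant. Integrating a second-derivative bound in the exponent is itself a familiar device; Fradelizi, Madiman and Wang \cite[Theorem 3.1]{fmw} used it for the information content of log-concave vectors.

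Section \ref{sec:main} contains the whole proof of Zhao's theorem. Section \ref{sec:const}, which that proof does not need, determines the smallest $c$ for which \eqref{mgf} holds.

\section{Main Result}\label{sec:main}

The hypothesis is that of \cite{zhao2021}.

\medskip
\noindent\textbf{Assumption 1.} For some $r\in(0,1)$ and some finite $C_r$, we have $\sum_k p_k^{1-r}\le C_r$.
\medskip

In terms of the nonnegative variable $Z=-r\log P(X)$, the assumption reads
\[
\E[e^{Z}]\le C_r .
\]
In particular, the entropy $\E[Z]/r$ is finite. We need one inequality between real numbers.

\begin{proposition}\label{prop}
For $x\in\mathbb{R}$ and $0\le s<1$,
\[
e^{sx}-1-sx\le 2e^{|x|-2}\,\frac{s^2}{1-s}.
\]
\end{proposition}

\begin{proof}
Fix $x$. Both sides and their first derivatives in $s$ vanish at $s=0$, so it suffices to compare second derivatives. As $s^2/(1-s)=(1-s)^{-1}-1-s$, these are $x^2e^{sx}$ and $4e^{|x|-2}/(1-s)^3$. Squaring $u\le e^{u-1}$ at $u=(1-s)|x|/2$ gives $(1-s)^2x^2\le4e^{(1-s)|x|-2}$. Hence
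\[
x^2e^{sx}\le x^2e^{s|x|}\le\frac{4e^{|x|-2}}{(1-s)^2}\le\frac{4e^{|x|-2}}{(1-s)^3}.\qedhere
\]
\end{proof}

\begin{theorem}[Main result]\label{thm:main}
Under Assumption 1, the bounds \eqref{mgf} and \eqref{tail} hold with $c=2/e^2=0.2706\ldots$, and therefore also with $c=1/(2\sqrt\pi)$.
\end{theorem}

\begin{proof}
Put $s=|\lambda|/r$. Then $\lambda\log P(X)=sV$, where $V$ is $Z$ or $-Z$. By $\log u\le u-1$ and Proposition \ref{prop},
\begin{equation}\label{chain}
\log\E[e^{\lambda Y_i}]=\log\E[e^{sV}]-s\E[V]\le\E[e^{sV}-1-sV]\le c\,C_r\frac{s^2}{1-s}.
\end{equation}
This is \eqref{mgf}.

Now take $s=r\epsilon/(2c\,C_r+r\epsilon)\in(0,1)$, which makes the right side of \eqref{chain} equal to $rs\epsilon/2$. For either sign, Markov's inequality with $\lambda=\pm rs$ and independence give
\[
\PP\left(\pm\sum_{i=1}^nY_i\ge n\epsilon\right)\le e^{-nrs\epsilon}\prod_{i=1}^n\E[e^{\pm rsY_i}]\le e^{-nrs\epsilon/2}.
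\]
Adding the two bounds and substituting the value of $s$ gives \eqref{tail}.
\end{proof}

Zhao's extension to unequal distributions follows as well.

\begin{corollary}\label{cor}
Let $X_1,\dots,X_n$ be independent, and define each $Y_i$ using the mass function of $X_i$. Suppose that $X_i$ satisfies Assumption 1 with constant $C_{r,i}$, for a common $r$. Then, with $c=2/e^2$, the bound \eqref{mgf} holds with $C_{r,i}$ in place of $C_r$, and \eqref{tail} holds with $C_r=n^{-1}\sum_iC_{r,i}$.
\end{corollary}

\begin{proof}
Apply \eqref{chain} to each $X_i$. The resulting bound on $\prod_i\E[e^{\pm rsY_i}]$ depends on the $C_{r,i}$ only through their average, so the Chernoff step is unchanged.
\end{proof}

\section{Determining the Best Constant}\label{sec:const}

Adding a constant to $V$ does not change $\log\E[e^{sV}]-s\E[V]$, but it does change the next expression in \eqref{chain}. A suitable shift gives the optimal $c$.

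\begin{theorem}\label{thm:sharp}
Let $a=0.5569\ldots$ be the positive solution of $a^2e^{a+2}=4$, and let $c_*=a^2/2=0.1550\ldots$.
\begin{enumerate}
\item[(i)] Theorem \ref{thm:main} and Corollary \ref{cor} hold with $c=c_*$.
\item[(ii)] If \eqref{mgf} holds with an absolute constant $c$ whenever a distribution on a countably infinite alphabet satisfies Assumption 1, then $c\ge c_*$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) We claim that for $z\ge0$, $x=\pm(z-a)$ and $0\le s<1$,
\[
e^{sx}-1-sx\le c_*e^z\frac{s^2}{1-s}.
\]
For $z\ge a$ this is Proposition \ref{prop}, because $2e^{-a-2}=c_*$. For $z<a$ we have $|x|\le a<1$, so
\[
x^2e^{sx}\le a^2e^s\le\frac{a^2}{1-s}\le\frac{2c_*e^z}{(1-s)^3},
\]
and the claim again follows by comparing second derivatives. Thus \eqref{chain} holds with $V=\pm(Z-a)$ and $c=c_*$. The remaining steps work for any $c>0$.

(ii) Take $C_r=\E[e^Z]$ in \eqref{mgf}. Since $\log\E[e^{\lambda Y_i}]=\lambda^2\Var(Z)/(2r^2)+o(\lambda^2)$ as $\lambda\to0$, we obtain
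\begin{equation}\label{var}
\Var(Z)\le2c\,\E[e^Z].
\end{equation}
Put $b=a+2$ and $q=a/b$. For an integer $K\ge e^{2b}$, let $r=b/\log K\le1/2$. Consider an alphabet with one symbol of probability $1-q$ and, for each $j\ge1$, exactly $K$ symbols of probability $q2^{-j}/K$. Then
\[
Z=\begin{cases}
-r\log(1-q)&\text{with probability }1-q,\\
b+r\log(2^j/q)&\text{with probability }q2^{-j},\quad j\ge1.
\end{cases}
\]
In the second case, $Z$, $Z^2$ and $e^Z$ are all at most $e^b(2^j/q)^{1/2}$, which is summable against $2^{-j}$. Let $K\to\infty$, so that $r\to0$. Dominated convergence and $e^b=4/a^2$ give
\[
\Var(Z)\to q(1-q)b^2=2a,\qquad \E[e^Z]\to1-q+qe^b=\frac2a .
\]
Hence \eqref{var} forces $2a\le4c/a$, that is, $c\ge c_*$.
\end{proof}

\noindent\textit{Remark.} Part (ii) concerns only the absolute constant in \eqref{mgf}. It does not assert that the dependence on $C_r$, or the form of the tail bound \eqref{tail}, is optimal.

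\end{document}
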